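# Divergence of the projection and contraction method in negative curvature and its exact step-length threshold in hyperbolic space

Claude

*Autonomous unpublished manuscript*

**MSC:** 47H05, 47J25, 53C20, 65K15

**Keywords:** Variational inequality problem; Projection and contraction method; Double inertial; Hadamard manifold; Lower bound

**Abstract.** We study the double inertial projection and contraction algorithm of Tan, Abass, Li and Oyewole on Hadamard manifolds of dimension at least two and curvature at most $-1$. We show that it diverges, from an open set of distant infeasible starting points, on every constrained problem whose vector field is globally monotone, uniformly continuous and not everywhere normal to the boundary of the feasible set. This holds for all admissible parameters. The distance travelled grows like $(1+\tau)^k$, where $\tau$ is the relaxation parameter. In hyperbolic space and without inertia, each solvable problem of this kind has radius of convergence $\frac2\tau(\ln\frac1\lambda+\ln\ln\frac1\lambda)+O(1)$ as the step size $\lambda$ tends to zero. For solvable pseudomonotone, uniformly continuous problems in hyperbolic space, a run converges if and only if the upper limit of its trial step lengths is below an explicit constant. Smooth monotone examples without inertia show that this constant is optimal.

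## 1. Introduction

Let $\mathbb D$ be a closed convex subset of a Hilbert space. The variational inequality problem (VIP) for an operator $F$ asks for $w\in\mathbb D$ with $\langle Fw,x-w\rangle\ge0$ for all $x\in\mathbb D$. The extragradient method of Korpelevich [1] solves monotone Lipschitz problems with two projections per iteration. Khobotov [2] showed that a local test can replace knowledge of the Lipschitz constant. The projection and contraction method [3,4] needs only one projection:

$$
\begin{cases}
z_k=\operatorname{Proj}_{\mathbb D}(w_k-\lambda Fw_k),\\
y_k=w_k-z_k-\lambda(Fw_k-Fz_k),\\
w_{k+1}=w_k-\tau\langle w_k-z_k,y_k\rangle\,y_k/\|y_k\|^2,
\end{cases}
$$

where $\tau\in(0,2)$.

Németh [5] formulated the VIP on a Hadamard manifold $\mathcal B$. Given a nonempty closed convex set $\mathbb D\subseteq\mathcal B$ and a vector field $F$, one seeks $w\in\mathbb D$ such that

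$$
\langle Fw,\exp_w^{-1}x\rangle\ge0,\qquad\forall x\in\mathbb D. \tag{1.1}
$$

The solution set is written $\operatorname{VIP}(\mathbb D,F)$.

Extragradient-type methods in this setting were studied in [6,7]. For unconstrained problems, Zhang et al. [8] and Hu et al. [9] proved convergence rates with step sizes that decrease only polynomially with the curvature bound and the size of the region. Louzeiro et al. [10] obtained a convergent method for convex minimization in constant curvature by projecting onto separating half-spaces. Tan et al. [11] transferred the projection and contraction method to Hadamard manifolds by parallel transport, and added two inertial steps and a self-adaptive step size. Their Theorem 3.1 asserts convergence from arbitrary starting points for pseudomonotone, uniformly continuous fields on every Hadamard manifold.

Two lines of negative results are related to ours. Kristály et al. [12] showed that several Euclidean identities used in this literature force the manifold to be flat. Hamilton and Moitra [13], Criscitiello and Boumal [14] and Criscitiello [15] proved oracle lower bounds in negative curvature. The idea that the rapid spreading of geodesics obstructs optimization comes from this second line of work. Those bounds concern all algorithms on specially constructed problems. Ours concerns one method, but applies to each problem that satisfies a mild condition.

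Call $F$ *oblique* to $\mathbb D$ if, at some boundary point, it fails to be a multiple of some outer normal. We prove the following for solvable problems with uniformly continuous fields, in dimension at least two.

1. Suppose that the curvature is at most $-1$ and that $F$ is globally monotone and oblique. For every admissible choice of parameters, Algorithm 3.1 of [11] diverges geometrically from an open set of infeasible starting points. For fixed $\tau$ and bounded step sizes, avoiding divergence up to a large distance $R$ requires an initial step size $O(Re^{-\tau R/2})$ or a test parameter $\mu=O(e^{-\tau R/2})$ (Theorem 3.1).
2. In hyperbolic space, for pseudomonotone $F$, an infinite run converges to a solution exactly when the upper limit of its trial step lengths is below the positive root $\ell^*$ of
$$
\sqrt{1-\mu^2}\,\coth\frac{\tau\ell\sqrt{1-\mu^2}}4=\coth\frac\ell2+\mu \tag{1.2}
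$$
(Theorem 3.2).
3. In hyperbolic space and without inertia, the bound on the step size in item 1 is sharp for each monotone oblique problem. It gives the radius of convergence up to an additive constant (Theorem 3.3).
4. The constant $\ell^*$ cannot be increased, even for unconstrained, smooth, monotone, Lipschitz problems in the hyperbolic plane without inertia (Theorem 3.4).

In particular, [11, Theorem 3.1] is false. We make no claim about the second, Tseng-type algorithm of [11].

Section 2 collects geometric tools, and Section 3 contains the four theorems. Section 4 gives explicit examples, and Section 5 concludes.

## 2. Preliminaries

Unless stated otherwise, $\mathcal B$ is a Hadamard manifold of finite dimension $N\ge2$ with sectional curvature at most $-1$. The algorithm is unchanged when the metric is multiplied by a constant, so any negative upper bound reduces to this case. We write $\mathbb H^N$ for the space of constant curvature $-1$.

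Parallel transport along the geodesic from $x$ to $y$ is denoted by $P_{y,x}$. Put

$$
\nu_x(y)=\frac{\exp_x^{-1}y}{d(x,y)},\qquad (y|z)_x=\frac{d(x,y)+d(x,z)-d(y,z)}2 .
$$

The Gromov product $(y|z)_x$ is nonnegative and $1$-Lipschitz in $y$ and in $z$. It satisfies $(y|z)_x+(x|z)_y=d(x,y)$.

**Definition 2.1.** A vector field $F$ on $\mathcal B$ is

(i) *monotone* if $\langle F\gamma(t),\dot\gamma(t)\rangle$ is nondecreasing along every geodesic $\gamma$ of $\mathcal B$;

(ii) *pseudomonotone on $\mathbb D$* if $\langle Fx,\exp_x^{-1}y\rangle\ge0$ implies $\langle Fy,\exp_y^{-1}x\rangle\le0$ for $x,y\in\mathbb D$;

(iii) *uniformly continuous* if $\|P_{y,x}Fx-Fy\|\to0$ uniformly as $d(x,y)\to0$, and *Lipschitz* if this norm is at most $Ld(x,y)$ for some $L$.

**Definition 2.2.** A *normal pair* $(p,n)$ consists of $p\in\mathbb D$ and a unit vector $n\in T_p\mathcal B$ with $\langle n,\exp_p^{-1}x\rangle\le0$ for all $x\in\mathbb D$. The field $F$ is *oblique at* $(p,n)$ if $Fp\notin\mathbb Rn$. It is *oblique to* $\mathbb D$ if it is oblique at some normal pair.

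**Proposition 2.1** ([16,17]).

(i) *If a geodesic triangle has sides $a,b,c$, and $\vartheta$ is the angle opposite to $a$, then*
$$
a^2\ge b^2+c^2-2bc\cos\vartheta,\qquad \cosh a\ge\cosh b\cosh c-\sinh b\sinh c\cos\vartheta .
$$

(ii) *The function $d(\gamma_1(t),\gamma_2(t))$ is convex for any two geodesics. If $\gamma$ is a unit-speed geodesic avoiding $x$, then $h(t)=d(\gamma(t),x)$ satisfies $h''\ge1-(h')^2$.*

The first inequality in (i) gives

$$
\|\exp_x^{-1}y-\exp_x^{-1}z\|\le d(y,z),\qquad \|\nu_x(y)-\nu_x(z)\|\le\frac{2d(y,z)}{d(x,y)}. \tag{2.1}
$$

The next two lemmas are elementary, and no novelty is claimed for them. The first is familiar from the theory of visual metrics [18].

**Lemma 2.1.** *For $y,z\ne x$,*
$$
\|\nu_x(y)-\nu_x(z)\|=2\sin\frac{\angle_x(y,z)}2\le2e^{-(y|z)_x}. \tag{2.2}
$$
*If $\angle_y(x,z)\ge\pi/2$, then*
$$
\|\nu_x(y)-\nu_x(z)\|\le3e^{-d(x,y)}. \tag{2.3}
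$$

**Proof.** Let $b=d(x,y)$, $c=d(x,z)$ and $g=(y|z)_x$. Proposition 2.1(i) gives
$$
\sin^2\frac{\angle_x(y,z)}2\le\frac{\sinh(b-g)\sinh(c-g)}{\sinh b\sinh c}\le e^{-2g}.
$$
If $\angle_y(x,z)\ge\pi/2$, then (2.2) at $y$ gives $(x|z)_y\le\ln\sqrt2$. Hence $g\ge d(x,y)-\ln\sqrt2$, and (2.3) follows. □

**Lemma 2.2.** *A uniformly continuous vector field $F$ on $\mathcal B$ is bounded.*

**Proof.** By subdividing geodesics, we find $C$ such that $\|P_{y,x}Fx-Fy\|\le C$ whenever $d(x,y)\le6$. Suppose that $Fx\ne0$. Let $\xi=Fx/\|Fx\|$, choose a unit vector $\xi'\perp\xi$, and put $y=\exp_x3\xi$ and $z=\exp_x3\xi'$.

By (2.3), the two unit directions of the triangle $xyz$ at $y$ differ by less than $1/6$, and the same holds at $z$. So transport along $x\to y\to z\to x$ takes $\xi$ to within $1/3$ of $-\xi'$. It therefore moves $Fx$ by at least $\|Fx\|$. It also moves $Fx$ by at most $3C$, so $\|Fx\|\le3C$. □

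**Lemma 2.3** ([5]). *Problem (1.1) has a solution if the field is continuous and the feasible set is nonempty, compact and convex.*

**Lemma 2.4** ([19]). *If nonnegative sequences satisfy $a_{k+1}\le(1+c_k)a_k+e_k$ with $\sum c_k<\infty$ and $\sum e_k<\infty$, then $\{a_k\}$ converges.*

## 3. Main results

We first restate the method of [11].

**Algorithm 3.1.**

**Initialization.** Take $\lambda_1>0$, $\mu\in(0,1)$, $\tau\in(0,2)$, nonnegative sequences $\{\beta_k\},\{\delta_k\},\{\theta_k\}$, and $w_0,w_1\in\mathcal B$.

**Step 1.** Set
$$
v_k=\exp_{w_k}(-\beta_k\exp_{w_k}^{-1}w_{k-1}),\qquad u_k=\exp_{v_k}(-\delta_k\exp_{v_k}^{-1}w_{k-1}). \tag{3.1}
$$

**Step 2.** Find $z_k\in\mathbb D$ with
$$
\langle\exp_{z_k}^{-1}u_k-\lambda_kP_{z_k,u_k}Fu_k,\ \exp_{z_k}^{-1}x\rangle\le0,\qquad\forall x\in\mathbb D. \tag{3.2}
$$
Stop if $z_k=u_k$, in which case this point solves (1.1).

**Step 3.** Put $b_k=\lambda_k(P_{z_k,u_k}Fu_k-Fz_k)$ and $y_k=\exp_{z_k}^{-1}u_k-b_k$. Set
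$$
w_{k+1}=\exp_{u_k}(-\tau\Psi_kP_{u_k,z_k}y_k),\qquad \Psi_k=\frac{\langle\exp_{z_k}^{-1}u_k,y_k\rangle}{\|y_k\|^2}, \tag{3.3}
$$
$$
\lambda_{k+1}=\min\left\{\frac{\mu\,d(u_k,z_k)}{\|P_{z_k,u_k}Fu_k-Fz_k\|},\ \lambda_k+\theta_k\right\}. \tag{3.4}
$$
Here $\Psi_k=0$ if $y_k=0$, and the quotient in (3.4) is $+\infty$ if its denominator vanishes.

A *run* is a sequence obtained from any choice of solutions of (3.2). A run that stops counts as convergent. Since $u_k$ need not be feasible, the field must be defined outside $\mathbb D$. The following is assumed throughout this section.

**Assumption 3.1.**

(A1) $F$ is uniformly continuous on $\mathcal B$ and pseudomonotone on $\mathbb D$.

(A2) $\operatorname{VIP}(\mathbb D,F)\ne\emptyset$.

(A3) $\sum_k(\beta_k+\delta_k+\theta_k)<\infty$.

The sequences in [11] are positive, while we also allow zero terms. Write
$$
G=\sup_{\mathcal B}\|F\|,\qquad \Lambda=\lambda_1+\sum_k\theta_k,\qquad \alpha_k=\beta_k+\delta_k+\beta_k\delta_k,\qquad \ell_k=d(u_k,z_k).
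$$
Then $G<\infty$ by Lemma 2.2, $\sum\alpha_k<\infty$, $\lambda_k\le\Lambda$ and $\|b_k\|\le2G\lambda_k$. We call $\ell_k$ the *trial step length*. Let $\phi_k$ be the angle between $y_k$ and $\exp_{z_k}^{-1}u_k$.

**Lemma 3.1.**

(i) *Inequality (3.2) has a solution.*

(ii) *$u_k=\exp_{w_k}(-\alpha_k\exp_{w_k}^{-1}w_{k-1})$.*

(iii) *$d(u_k,w_{k+1})\le\tau\ell_k$. If $\|b_k\|<\ell_k$, then*
$$
\angle_{u_k}(z_k,w_{k+1})=\phi_k<\frac\pi2,\qquad \sin\phi_k\le\frac{\|b_k\|}{\ell_k},\qquad d(u_k,w_{k+1})=\tau\ell_k\cos\phi_k .
$$

(iv) *Every $q\in\operatorname{VIP}(\mathbb D,F)$ satisfies $\langle y_k,\exp_{z_k}^{-1}q\rangle\le0$ and $\ell_k\le d(u_k,q)+\|b_k\|$.*

(v) *For $\mu'\in(\mu,1)$, the set $I=\{k:\|b_k\|>\mu'\ell_k\}$ satisfies $\sum_{k\in I}\ell_k\le2G\Lambda/(\mu'-\mu)$.*

**Proof.** (i) Fix $p\in\mathbb D$ and $R>d(u_k,p)+\lambda_kG$. By Lemma 2.3, (3.2) has a solution $z$ when $\mathbb D$ is replaced by $\mathbb D\cap\overline B(p,R)$. Taking $x=p$ and using (2.1), we get
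$$
d^2(z,p)-d(u_k,p)d(z,p)\le\langle\exp_z^{-1}u_k,\exp_z^{-1}p\rangle\le\lambda_kG\,d(z,p).
$$
Thus $z$ lies in the open ball, and by convexity it solves (3.2) on $\mathbb D$.

(ii) If $\zeta$ is the geodesic with $\zeta(0)=w_{k-1}$ and $\zeta(1)=w_k$, then $v_k=\zeta(1+\beta_k)$ and $u_k=\zeta((1+\beta_k)(1+\delta_k))$.

(iii) The distance from $\exp_{z_k}^{-1}u_k$ to the line $\mathbb Ry_k$ is at most $\|b_k\|$. The other statements follow directly from (3.3).

(iv) Pseudomonotonicity gives $\lambda_k\langle Fz_k,\exp_{z_k}^{-1}q\rangle\le0$. Adding (3.2) with $x=q$ proves the first inequality. With Proposition 2.1(i), it yields
$$
d^2(u_k,q)\ge\ell_k^2+d^2(z_k,q)-2\|b_k\|d(z_k,q)\ge\ell_k^2-\|b_k\|^2 .
$$

(v) For $k\in I$ we have $\lambda_{k+1}\le(\mu/\mu')\lambda_k$ and $\ell_k\le2G\lambda_k/\mu'$. The numbers $\lambda_k+\theta_k-\lambda_{k+1}$ are nonnegative and have sum at most $\Lambda$. Hence $(1-\mu/\mu')\sum_{k\in I}\lambda_k\le\Lambda$. □

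The next two lemmas show that, in suitable regions far from $\mathbb D$, the angle $\phi_k$ has order at least $\lambda_k/\ell_k$. For $p\in\mathcal B$, let $\mathbb S_p$ be the unit sphere of $T_p\mathcal B$, and put $\gamma_v(r)=\exp_prv$. Let $F^\perp(x)$ be the component of $Fx$ orthogonal to $\nu_x(p)$.

**Lemma 3.2.** *Let $F$ be monotone and $\kappa>0$. Let $\Omega_\kappa$ be the set of $v_0\in\mathbb S_p$ for which there are a neighbourhood $U$ of $v_0$ and $r_*>0$ with*
$$
\|F^\perp(\gamma_v(r))\|\le\kappa,\qquad\forall v\in U,\ r\ge r_*.
$$
*Then $\Omega_\kappa$ is open and dense in $\mathbb S_p$.*

**Proof.** Openness is clear. Let $V\subseteq\mathbb S_p$ be open and nonempty. The function $a(v,r)=\langle F\gamma_v(r),\dot\gamma_v(r)\rangle$ is continuous and nondecreasing in $r$, and $|a|\le G$. Let $A$ be its supremum over $V\times(0,\infty)$. Choose $\vartheta\in(0,\pi/2)$ and then $\varepsilon>0$ such that
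$$
\varepsilon+G(1-\cos\vartheta)\le\kappa\sin\vartheta .
$$
There are $v_0\in V$, $\varepsilon'>0$ and $r_*>0$ such that $V$ contains the $2\varepsilon'$-neighbourhood of $v_0$, $3e^{-r_*}<\varepsilon'$, and $a(v,r)>A-\varepsilon$ whenever $\|v-v_0\|<\varepsilon'$ and $r\ge r_*$.

For such $v$ and $r$, put $x=\gamma_v(r)$. Given a unit vector $\xi'\perp\dot\gamma_v(r)$, let
$$
\xi=\cos\vartheta\,\dot\gamma_v(r)+\sin\vartheta\,\xi',\qquad \zeta(t)=\exp_xt\xi .
$$
By (2.3), $\nu_p(\zeta(t))\in V$ for all $t>0$. By (2.1), $\|\dot\zeta(t)+\nu_{\zeta(t)}(p)\|\le2r/t$. Monotonicity therefore gives
$$
\langle Fx,\xi\rangle\le\langle F\zeta(t),\dot\zeta(t)\rangle\le A+2Gr/t .
$$
Letting $t\to\infty$, we obtain $a(v,r)\cos\vartheta+\langle Fx,\xi'\rangle\sin\vartheta\le a(v,r)+\varepsilon$. Hence $\langle Fx,\xi'\rangle\le\kappa$, and $v_0\in\Omega_\kappa$. □

**Lemma 3.3.** *Let $F$ be oblique at $(p,n)$, put $\sigma=\operatorname{dist}(Fp,\mathbb Rn)$, and let $\eta\in(0,1]$. There is $\varepsilon>0$, independent of the parameters of the algorithm, with the following property. If $u_k=\gamma_v(r)$ with*
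$$
\|v-n\|<\varepsilon,\qquad r\ge2+2\lambda_kG/\varepsilon,\qquad \|F^\perp(u_k)\|\le\sigma/8,
$$
*then every solution of (3.2) satisfies $d(z_k,p)\le\eta$ and $\|y_k\|\sin\phi_k\ge\lambda_k\sigma/2$.*

**Proof.** We omit the index $k$ and take $\varepsilon\le\min\{\eta/3,\sigma/(24G)\}$.

If $z\ne p$, let $\zeta:[0,m]\to\mathbb D$ be the unit-speed geodesic from $p$ to $z$, and put $h(t)=d(\zeta(t),u)$. Since $n$ is normal, $\langle v,\dot\zeta(0)\rangle\le\varepsilon$. Thus $h'(0)\ge-\varepsilon$ and
$$
h(t)^2\ge r^2+t^2-2rt\varepsilon\ge r^2/4 .
$$
Taking $x=p$ in (3.2) gives
$$
h'(m)=\langle\nu_z(u),\nu_z(p)\rangle\le\lambda G/h(m)\le\varepsilon .
$$
By Proposition 2.1(ii), $|h'|\le\varepsilon$ on $[0,m]$ and $m(1-\varepsilon^2)\le2\varepsilon$. Hence $d(z,p)\le3\varepsilon\le\eta$.

Let $x'=\exp_z(r^{-1}\exp_z^{-1}u)$. Convexity of the distance gives $d(x',\gamma_v(1))\le3\varepsilon$. Therefore $\nu_z(u)=\nu_z(x')$ tends to $n$ in $T\mathcal B$ as $\varepsilon\to0$, uniformly over the permitted $u,\lambda,z$. For small $\varepsilon$, continuity of $F$ gives
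$$
\operatorname{dist}(Fz,\mathbb R\nu_z(u))\ge3\sigma/4 .
$$
By (2.1), $\|\nu_u(z)-\nu_u(p)\|\le3\varepsilon$, so
$$
\operatorname{dist}(P_{z,u}Fu,\mathbb R\nu_z(u))=\operatorname{dist}(Fu,\mathbb R\nu_u(z))\le\sigma/8+3\varepsilon G\le\sigma/4 .
$$
Consequently $\operatorname{dist}(y,\mathbb R\nu_z(u))\ge\lambda\sigma/2$. □

**Theorem 3.1.** *Suppose that Assumption 3.1 holds and that $F$ is monotone and oblique at $(p,n)$. Let $\eta\in(0,1]$. There is a set $\Omega\subseteq\mathbb S_p$, open and dense in a neighbourhood of $n$, with the following property.*

*For every $v_0\in\Omega$, $\tau\in(0,2)$ and $\Lambda_0>0$, there are a neighbourhood $U$ of $v_0$ and a constant $C$ such that, if*
$$
\Lambda\le\Lambda_0,\qquad R\ge C,\qquad \min\{\lambda_1/R,\ \mu\}\ge Ce^{-\tau R/2}, \tag{3.5}
$$
*then every run with $w_1=\exp_pRv$, $v\in U$ and $d(w_0,p)\le R$ is infinite and satisfies*
$$
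\sup_kd(z_k,p)\le\eta,\qquad \lim_{k\to\infty}\frac{d(w_k,p)}{(1+\tau)^k}\in(0,\infty).
$$
*In particular, for every admissible choice of parameters, Algorithm 3.1 diverges from a nonempty open set of points $w_0=w_1$.*

**Proof.** With $\sigma$ and $\varepsilon$ from Lemma 3.3, put $\Omega=\{v\in\Omega_{\sigma/8}:\|v-n\|<\varepsilon\}$. Given $v_0\in\Omega$, choose $\varepsilon'$ and $r_*$ such that Lemma 3.3 applies whenever $\lambda_k\le\Lambda_0$ and $u_k$ belongs to
$$
\mathcal C=\{\gamma_v(r):\|v-v_0\|<2\varepsilon',\ r\ge r_*\}.
$$
Let $U$ be the $\varepsilon'$-neighbourhood of $v_0$, and set
$$
\omega=1-\tau/2,\qquad B=2+4\Lambda_0G,\qquad m=\min\{\lambda_1/R,\ \mu/(4G)\}.
$$
Choose $C$ so large that (3.5) implies
$$
R>\max\{r_*,B,2/\tau\},\qquad 5\sum_{j\ge0}e^{-\omega(R+j)}<\varepsilon',\qquad 1+\ln\frac{16}{m\sigma}\le\frac{\tau R}2-B. \tag{3.6}
$$

Write $r_k=d(p,w_k)$ and $\rho_k=d(p,u_k)$. We prove by induction that
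$$
r_k\ge\max\{r_{k-1},R+k-1\},\qquad \lambda_k\ge mR,\qquad \|\nu_p(w_k)-v\|\le5\sum_{j=0}^{k-2}e^{-\omega(R+j)}. \tag{3.7}
$$
This holds for $k=1$. Assume it for some $k$.

*The inertial step.* Suppose that $u_k\ne w_k$. The function $d(p,\cdot)$ is convex on the geodesic through $w_{k-1},w_k,u_k$, and $r_k\ge r_{k-1}$. Hence $\angle_{w_k}(p,u_k)\ge\pi/2$. By convexity and (2.3),
$$
\rho_k\ge r_k,\qquad \|\nu_p(u_k)-\nu_p(w_k)\|\le3e^{-r_k}. \tag{3.8}
$$
These inequalities are trivial if $u_k=w_k$. In both cases $u_k\in\mathcal C$.

*The trial step.* Lemma 3.3 gives $d(z_k,p)\le\eta$. Thus $|\ell_k-\rho_k|\le1$ and $\ell_k\ge R/2>\|b_k\|$. The algorithm does not stop, and
$$
\lambda_{k+1}\ge\min\{\mu\ell_k/(2G),\lambda_k\}\ge mR .
$$
Since $\|y_k\|\le2\ell_k\le4\rho_k$, Lemma 3.3 also gives
$$
2\sin\frac{\phi_k}2\ge\sin\phi_k\ge\frac{mR\sigma}{8\rho_k}.
$$

*The correction step.* Put $g_k=(p|w_{k+1})_{u_k}$ and $t_k=d(u_k,w_{k+1})$. We have $g_k\le1+(z_k|w_{k+1})_{u_k}$. By (2.2), (3.6) and the inequality $\ln(\rho_k/R)\le(\rho_k-R)/R\le\tau(\rho_k-R)/2$,
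$$
0\le g_k\le1+\ln\frac{16}{m\sigma}+\ln\frac{\rho_k}R\le\frac{\tau\rho_k}2-B. \tag{3.9}
$$
Lemma 3.1(iii) and $1-\cos\phi_k\le\sin\phi_k$ give
$$
|t_k-\tau\rho_k|\le\tau(1+\|b_k\|)\le B. \tag{3.10}
$$
Therefore
$$
r_{k+1}=\rho_k+t_k-2g_k\ge\rho_k+B\ge r_k+1. \tag{3.11}
$$
Moreover, $(u_k|w_{k+1})_p=\rho_k-g_k\ge\omega\rho_k$, so (2.2) gives $\|\nu_p(w_{k+1})-\nu_p(u_k)\|\le2e^{-\omega\rho_k}$. Together with (3.8), this proves (3.7) for $k+1$.

*The rate.* By Lemma 3.1(ii), $r_k\le\rho_k\le(1+2\alpha_k)r_k$. Hence (3.9)–(3.11) yield
$$
\frac{r_{k+1}}{(1+\tau)r_k}=1+O\!\left(\alpha_k+\frac{\ln r_k}{r_k}\right).
$$
The right side tends to $1$, so $r_k$ grows geometrically and the error terms are summable. The product of these ratios thus has a finite positive limit.

For fixed parameters and $\Lambda_0=\Lambda$, condition (3.5) holds for all large $R$. This gives the last assertion. □

**Corollary 3.1.** *Let $f$ be convex on $\mathcal B$ with uniformly continuous gradient $F$, and let $\mathbb D$ be a compact convex body with $C^1$ boundary. If all runs are bounded for even one admissible choice of parameters, then $f$ is constant on $\partial\mathbb D$.*

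**Proof.** Assumption (A2) holds by Lemma 2.3. By Theorem 3.1, $F$ is normal to the connected hypersurface $\partial\mathbb D$ at every point. □

**Remark 3.1.** The proof of [11, Lemma 3.3] takes the comparison point of $w_{k+1}$ to be the Euclidean update of other comparison points. This is not justified, because a comparison triangle preserves only its own three side lengths.

We now determine when the algorithm does converge in $\mathbb H^N$. For $\ell>0$ and $s\in[0,1)$, put $c=\sqrt{1-s^2}$ and
$$
T(\ell,s)=4\operatorname{artanh}\frac c{\coth(\ell/2)+s},\qquad \Phi(\ell,s)=c\coth\frac{\tau c\ell}4-\coth\frac\ell2-s .
$$

**Lemma 3.4.** *Let $u,z\in\mathbb H^N$, $\ell=d(u,z)>0$ and $\nu_u(z)=c\xi+s\xi'$, where $\xi,\xi'$ are orthonormal. Put $w(t)=\exp_ut\xi$ and $T=T(\ell,s)$.*

(i) *If $\langle P_{z,u}\xi,\exp_z^{-1}q\rangle\ge0$ and $t\ge0$, then*
$$
\frac{\cosh d(w(t),q)}{\cosh d(u,q)}\le\frac{\cosh(t-T/2)}{\cosh(T/2)}. \tag{3.12}
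$$

(ii) *If $s>0$, then $\tanh(T/2)<c\tanh\ell$. Whenever $\tanh(t/2)$ lies strictly between these numbers, some point $q=\exp_z(rP_{z,u}\xi')$ with $r>0$ satisfies $d(w(t),q)=d(u,q)$.*

**Proof.** Use the hyperboloid model with $u=e_0$, $\xi=e_1$ and $\xi'=e_2$. Put $\mathsf S=\sinh(\ell/2)$, $\mathsf C=\cosh(\ell/2)$ and $m=\mathsf Ce_0+\mathsf S(ce_1+se_2)$. Then
$$
z=2\mathsf Cm-e_0,\qquad P_{z,u}e_1=e_1+2c\mathsf Sm,\qquad P_{z,u}e_2=e_2+2s\mathsf Sm .
$$
Write $q=\cosh d(u,q)\,(e_0+x)$, where $x\in\mathbb R^N$ and $\|x\|<1$. The left side of (3.12) equals $\cosh t-x_1\sinh t$.

(i) The hypothesis says that the Lorentz product of $P_{z,u}e_1$ and $q$ is nonnegative, that is,
$$
(1+2c^2\mathsf S^2)x_1+2cs\mathsf S^2x_2\ge2c\mathsf S\mathsf C .
$$
Write $x_1=2a/(1+a^2)$ with $|a|<1$, so that $x_2\le(1-a^2)/(1+a^2)$. Substituting and using $\mathsf C^2-s^2\mathsf S^2=1+c^2\mathsf S^2$, we get
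$$
\big((\mathsf C+s\mathsf S)a-c\mathsf S\big)\big(c\mathsf Sa-(\mathsf C-s\mathsf S)\big)\le0 .
$$
The smaller root is $c\mathsf S/(\mathsf C+s\mathsf S)=\tanh(T/4)$. Thus $x_1\ge\tanh(T/2)$, which gives (3.12).

(ii) Along the ray $q=\cosh r\,z+\sinh r\,P_{z,u}e_2$, the coordinate $x_1$ starts at $c\tanh\ell=2c\mathsf S\mathsf C/(\mathsf C^2+\mathsf S^2)$ and tends to
$$
\frac{2c\mathsf S(\mathsf C+s\mathsf S)}{\mathsf C^2+\mathsf S^2+2s\mathsf S\mathsf C}=\tanh\frac T2 .
$$
Cross-multiplication shows that the limit is smaller than the initial value. By continuity, $x_1=\tanh(t/2)$ for some $r>0$. At that point $\cosh t-x_1\sinh t=1$. □

**Lemma 3.5.** *The function $\Phi$ has the sign of $T(\ell,s)-\tau c\ell$, is strictly decreasing in each variable, and satisfies*
$$
\Phi(\ell,s)\ge(2-\tau)e^{-\tau\ell/2}-2s. \tag{3.13}
$$
*Equation (1.2), which reads $\Phi(\ell,\mu)=0$, has exactly one positive root $\ell^*=\ell^*(\tau,\mu)$.*

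**Proof.** The statement about the sign follows from the definitions. Since $\tau c/2<1$, we have $\sinh(\tau c\ell/4)\le(\tau c/2)\sinh(\ell/2)$. Hence
$$
\partial_\ell\Phi\le\Big(\frac12-\frac1\tau\Big)\frac1{\sinh^2(\ell/2)}<0 .
$$
The derivative of $x\coth x$ lies in $(0,1)$ for $x>0$. Therefore $\Phi$ decreases in $s$, and
$$
\Phi(\ell,s)\ge\Phi(\ell,0)-(1-c)-s\ge\Phi(\ell,0)-2s .
$$
Using $e^{\tau\ell/2}-1\le\frac\tau2(e^\ell-1)$, we obtain
$$
\Phi(\ell,0)=\frac2{e^{\tau\ell/2}-1}-\frac2{e^\ell-1}\ge\frac{2-\tau}{e^{\tau\ell/2}-1},
$$
which proves (3.13). Finally, $\Phi(\ell,\mu)$ tends to $+\infty$ as $\ell\to0$ and to $\sqrt{1-\mu^2}-1-\mu<0$ as $\ell\to\infty$. □

Apply Lemma 3.4(i) with $\xi=-P_{u_k,z_k}y_k/\|y_k\|$, using Lemma 3.1(iii) and (iv). The right side of (3.12) is less than $1$ when $0<t<T$. So each compact set $\mathcal K\subset\{\Phi>0\}$ has a constant $\kappa_{\mathcal K}<1$ such that
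$$
\cosh d(w_{k+1},q)\le\kappa_{\mathcal K}\cosh d(u_k,q),\qquad\forall q\in\operatorname{VIP}(\mathbb D,F), \tag{3.14}
$$
whenever $\|b_k\|<\ell_k$ and $(\ell_k,\sin\phi_k)\in\mathcal K$.

**Theorem 3.2.** *Let $\mathcal B=\mathbb H^N$ and suppose that Assumption 3.1 holds. An infinite run of Algorithm 3.1 converges to a point of $\operatorname{VIP}(\mathbb D,F)$ if and only if*
$$
\limsup_{k\to\infty}d(u_k,z_k)<\ell^*(\tau,\mu).
$$

**Proof.** Suppose that the inequality holds. Choose $\ell'>\limsup\ell_k$ and $\mu'\in(\mu,1)$ with $\Phi(\ell',\mu')>0$, and let $I$ be as in Lemma 3.1(v).

Fix a solution $q$. For large $k\notin I$, we have $\Phi(\ell_k,\sin\phi_k)>0$, and hence $d(w_{k+1},q)\le d(u_k,q)$. For every $k$, we have $d(w_{k+1},q)\le d(u_k,q)+2\ell_k$. By Lemma 3.1(v),
$$
d(w_{k+1},q)\le d(u_k,q)+e_k
$$
for a summable nonnegative sequence $\{e_k\}$.

Put $M_k=\max_{j\le k}d(w_j,q)$. Then $d(u_k,w_k)\le2\alpha_kM_k$ and $M_{k+1}\le(1+2\alpha_k)M_k+e_k$. By Lemma 2.4, $\{M_k\}$ is bounded, so $\sum d(u_k,w_k)<\infty$. A second application shows that $d(w_k,q)$ converges, and $d(u_k,q)$ has the same limit.

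For $\varepsilon\in(0,\ell')$, inequality (3.14) with $\mathcal K=[\varepsilon,\ell']\times[0,\mu']$ shows that only finitely many $k\notin I$ have $\ell_k\ge\varepsilon$. Together with Lemma 3.1(v), this gives $\ell_k\to0$.

We next show that $\liminf\ell_k/\lambda_k=0$, without assuming a positive lower bound for $\lambda_k$. Otherwise $\ell_k\ge\varepsilon\lambda_k$ for some $\varepsilon>0$ and all large $k$. Uniform continuity gives $\|P_{z_k,u_k}Fu_k-Fz_k\|\le\mu\varepsilon$ for large $k$. By (3.4), $\{\lambda_k\}$ is then eventually nondecreasing. This contradicts $0<\varepsilon\lambda_k\le\ell_k\to0$.

Choose a subsequence along which $\ell_k/\lambda_k\to0$ and $w_k,u_k,z_k\to\bar q\in\mathbb D$. Dividing (3.2) by $\lambda_k$ and passing to the limit shows that $\bar q$ solves (1.1). Since $d(w_k,\bar q)$ converges, $w_k\to\bar q$.

Conversely, if $\{w_k\}$ converges, then $d(u_k,w_{k+1})\to0$. Fix any $\mu'\in(\mu,1)$. For $k\notin I$, this distance is at least $\tau\ell_k\sqrt{1-\mu'^2}$. With Lemma 3.1(v), we get $\ell_k\to0$. □

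The next result shows that the exponential restriction on $\lambda_1$ in Theorem 3.1 is sharp for each individual problem.

**Theorem 3.3.** *Let $\mathcal B=\mathbb H^N$, suppose that Assumption 3.1 holds, and let $F$ be monotone and oblique to $\mathbb D$. Fix $\tau$, $\mu$ and a solution $q$. Let $\mathcal R(\lambda)$ be the supremum of all $R$ such that every run with*
$$
\lambda_1=\lambda,\qquad \sum_k\theta_k\le\lambda,\qquad \beta_k=\delta_k=0,\qquad d(w_1,q)\le R
$$
*converges to a solution. Then*
$$
\mathcal R(\lambda)=\frac2\tau\Big(\ln\frac1\lambda+\ln\ln\frac1\lambda\Big)+O(1)\qquad\text{as }\lambda\to0 .
$$
*The implied constant may depend on the problem, $q$, $\tau$ and $\mu$.*

**Proof.** Denote the main term by $R_\lambda$. For fixed $a\in\mathbb R$,
$$
\lim_{\lambda\to0}\frac{\lambda e^{\tau(R_\lambda+a)/2}}{R_\lambda+a}=\frac\tau2e^{\tau a/2}. \tag{3.15}
$$
If $a$ is large, then (3.5) holds with $\Lambda_0=1$ and $R=R_\lambda+a$ for all small $\lambda$. Theorem 3.1 gives $\mathcal R(\lambda)\le R_\lambda+a+d(p,q)$.

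For the lower bound, fix $\mu'\in(\mu,1)$ and $\ell'>0$ with $\Phi(\ell',\mu')>0$. Then $\ell'<\ell^*$. Choose $a$ with $\frac\tau2e^{\tau a/2}<(2-\tau)/(8G)$. The function $e^{\tau\ell/2}/\ell$ is convex, so its maximum on an interval is attained at an endpoint. By (3.15), for small $\lambda$,
$$
8G\lambda/\ell<(2-\tau)e^{-\tau\ell/2},\qquad \ell'\le\ell\le R_\lambda+a .
$$
By (3.13), $\Phi$ is therefore positive on the compact set
$$
\mathcal K=\{(\ell,s):\ell'\le\ell\le R_\lambda+a,\ 0\le s\le\min\{\mu',4G\lambda/\ell\}\}.
$$
Since $\Lambda\le2\lambda$, for small $\lambda$ we also have $\|b_k\|\le4G\lambda\le1$ and $2\sum_{k\in I}\ell_k\le1$.

Let $d(w_1,q)\le R_\lambda+a-2$, and note that $u_k=w_k$. As long as $d(w_k,q)\le R_\lambda+a-1$, Lemma 3.1(iv) gives $\ell_k\le R_\lambda+a$. For $k\notin I$, either $\ell_k\le\ell'$ or $(\ell_k,\sin\phi_k)\in\mathcal K$. In both cases the distance to $q$ does not increase. The steps with $k\in I$ increase it by at most $1$ in total.

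By induction, the bound on $d(w_k,q)$ persists. If the run is infinite, $d(w_k,q)$ converges by Lemma 2.4. By (3.14) and Lemma 3.1(v), only finitely many $k$ have $\ell_k\ge\ell'$. Theorem 3.2 now gives convergence, so $\mathcal R(\lambda)\ge R_\lambda+a-2$. □

It remains to show that $\ell^*$ is optimal.

**Theorem 3.4.** *Let $\tau\in(0,2)$, $\mu\in(0,1)$ and $\lambda_1>0$, and let $\ell>\ell^*(\tau,\mu)$ be sufficiently close to $\ell^*(\tau,\mu)$. There are a $C^\infty$ monotone Lipschitz field $F$ on $\mathbb D=\mathbb H^2$ with a unique zero $q$, and a point $w_1\ne q$, such that the run with $\beta_k=\delta_k=0$ and any $\{\theta_k\}$ satisfies*
$$
d(u_k,z_k)=\ell,\qquad \lambda_k=\lambda_1,\qquad \Psi_k=1,\qquad d(w_k,q)=d(w_1,q),\qquad\forall k\ge1 .
$$

**Proof.** *The configuration.* Take $u,z,\xi,\xi'$ as in Lemma 3.4 with $s=\mu$, and put $t=\tau c\ell$. By Lemma 3.5, $t=T$ when $\ell=\ell^*$, and $t>T$ when $\ell>\ell^*$. For $\ell$ slightly larger than $\ell^*$, Lemma 3.4(ii) thus gives a point $q=\exp_z(r_zP_{z,u}\xi')$, with $r_z>0$, such that $d(w(t),q)=d(u,q)=:r_u$.

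Let $r$ be the distance from $q$, and let $E_1,E_2$ be the radial and angular unit fields. At $z$ we have $E_1=-P_{z,u}\xi'$, and we choose the orientation so that $E_2=-P_{z,u}\xi$. Then $\nu_z(u)=\mu E_1+cE_2$. So $r$ increases along the geodesic from $z$ to $u$, and $r_u>r_z$. Put
$$
\chi=\frac{\sinh r_z}{\sinh r},\qquad x=1-\chi^2,
$$
and let $x_u\in(0,1)$ be the value of $x$ at $u$. By Clairaut's relation, the angular component of the velocity of a geodesic, multiplied by $\sinh r$, is constant. Hence
$$
-\nu_u(z)=\sqrt{\mu^2+c^2x_u}\,E_1+c\chi(r_u)E_2. \tag{3.16}
$$

*The field.* Choose $\varepsilon>0$ with $3\varepsilon<x_u$ and $12\varepsilon<\mu^2$. Take smooth functions $g,h$ on $\mathbb R$ such that:

- $g(x)=c$ for $x\le\varepsilon$, $g(x)=c(1-x)$ for $x\ge3\varepsilon$, and $|g'|\le2$;
- $h$ is nondecreasing, $h(x)=0$ for $x\le0$, and $h(x)=1$ for $x\ge\varepsilon/2$.

The number $J=\int_0^{3\varepsilon}(g'^2-c^2)$ is less than $\mu^2$. Define
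$$
a(x)=\Big((\mu^2-J)h(x)^2+\int_0^xg'^2\Big)^{1/2},\qquad X=a(x)E_1+\frac{g(x)}\chi E_2,\qquad F=\frac\ell{\lambda_1}X .
$$
The function $a$ equals $\sqrt{\mu^2-J}\,h$ for $x\le\varepsilon$ and is positive for $x\ge\varepsilon/2$, so it is smooth. It satisfies $a'\ge0$ and $2aa'\ge g'^2$. For $x\ge3\varepsilon$ we have $a^2=\mu^2+c^2x$ and $g/\chi=c\chi$.

On $\{r\le r_z\}$, the field $X$ is a multiple of the rotational Killing field $\sinh r\,E_2$. Thus it extends smoothly to $q$, which is its only zero. Since $dx/dr=2\chi^2\coth r$,
$$
\nabla_{E_1}X=\coth r\,\big(2\chi^2a'E_1+(2\chi g'+g/\chi)E_2\big),\qquad \nabla_{E_2}X=\coth r\,\big(-(g/\chi)E_1+aE_2\big).
$$
These expressions are bounded as $r\to\infty$, so $F$ is Lipschitz. The symmetric part of $\nabla X$ is
$$
\coth r\begin{pmatrix}2\chi^2a'&\chi g'\\ \chi g'&a\end{pmatrix}.
$$
Its diagonal entries and its determinant are nonnegative, so $F$ is monotone.

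*The run.* Take $w_1=u$. Without constraints, (3.2) means $z_k=\exp_{u_k}(-\lambda_kFu_k)$. By (3.16), $z_1=z$. At $z$ we have
$$
y_1=\lambda_1Fz=c\ell E_2,\qquad b_1=\mu\ell E_1 .
$$
Hence $\Psi_1=1$, $\lambda_2=\lambda_1$ and $w_2=w(t)$, so $d(w_2,q)=r_u$. The field is invariant under rotations about $q$, and the same step therefore repeats forever. □

**Remark 3.2.** For $\tau=1$, the run in Theorem 3.4 is also a run of the Riemannian extragradient method of [9]:
$$
z_k=\exp_{w_k}(-\lambda_1Fw_k),\qquad w_{k+1}=\exp_{w_k}(-\lambda_1P_{w_k,z_k}Fz_k).
$$
Every step passes Khobotov's test $\lambda_1\|P_{z_k,w_k}Fw_k-Fz_k\|\le\mu\,d(w_k,z_k)$. So this test cannot replace the step size restriction of [9], however small $\mu$ is.

**Remark 3.3.** Lemma 3.4 also repairs the algorithm in $\mathbb H^N$. When $\|b_k\|<\ell_k$, keep the direction in (3.3) and move the distance $\frac\tau2T(\ell_k,\sin\phi_k)$. Otherwise put $w_{k+1}=u_k$. By (3.12), $d(w_{k+1},q)\le d(u_k,q)$ for all $k$ and all solutions $q$, and (3.14) holds on every compact subset of $(0,\infty)\times[0,1)$. As in Theorem 3.2, $\{u_k\}$ is bounded, and then so is $\{\ell_k\}$ by Lemma 3.1(iv). The rest of that proof applies with any $\ell'>\sup\ell_k$. Thus every run of the modified method converges to a solution under Assumption 3.1.

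## 4. Examples

Divergence already occurs when one looks for the point of a ball nearest to a given point.

**Example 4.1.** Suppose that the curvature of $\mathcal B$ lies in $[-b^2,-1]$. Let $\mathbb D=\overline B(o,1)$, choose $x_0\notin\mathbb D$, and put
$$
f(x)=\sqrt{1+d^2(x,x_0)},\qquad F=\operatorname{grad}f .
$$
By Hessian comparison, the eigenvalues of $\operatorname{Hess}f$ lie in $[0,1+b]$. Hence $F$ is smooth, monotone and Lipschitz. The unique solution of (1.1) is the point of $\mathbb D$ nearest to $x_0$.

The field is oblique at every $p\in\partial\mathbb D$ except the two points on the geodesic through $o$ and $x_0$. By (2.1), $\|F^\perp(x)\|\le2d(p,x_0)/d(p,x)$. Thus $\Omega_\kappa=\mathbb S_p$ for every $\kappa$, and the set $\Omega$ in Theorem 3.1 contains the outer normal.

Fix any admissible parameters. On every ray from $o$, with two exceptions, all sufficiently distant starting points $w_0=w_1$ give divergent runs. Taking $\eta$ small shows that the feasible iterates $z_k$ also stay away from the solution.

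**Example 4.2.** Now let $\mathcal B$ be any nonflat symmetric Hadamard manifold, such as the positive definite matrices of order at least two with the affine-invariant metric. After rescaling, it contains a totally geodesic copy $\Sigma$ of $\mathbb H^2$ [20]. Take a unit disc $\mathbb D\subset\Sigma$ and $x_0\in\Sigma\setminus\mathbb D$, and define $f$ on $\mathcal B$ as above.

The gradient of $f$ is monotone and Lipschitz on $\mathcal B$, and it is tangent to $\Sigma$. Runs that start in $\Sigma$ stay there and coincide with those of Example 4.1. So [11, Theorem 3.1] fails on each such manifold for every admissible choice of parameters.

**Remark 4.1.** Obliqueness cannot be omitted from Theorem 3.1. For $F=0$, $\tau=1$ and zero inertia, the point $w_2=z_1$ is a solution. However, the condition is generic when $\mathbb D\ne\mathcal B$ and the curvature lies in $[-b^2,-1]$. It is open in the uniform norm. A monotone field that is not oblique becomes oblique after adding any positive multiple of the field in Example 4.1, with $x_0$ off the geodesic determined by some normal pair.

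**Remark 4.2.** The experiment in [11] uses $\tau=1.5$ and $\mu=0.5$, for which (1.2) gives $1.1<\ell^*<1.2$. The critical length is thus comparable with the radius of curvature. That experiment could not detect the failure, because the logarithm maps its manifold isometrically onto $\mathbb R$.

## 5. Conclusions

When the curvature is at most $-1$, the projection and contraction algorithm of [11] fails to converge globally on every monotone, uniformly continuous, oblique problem. No admissible choice of inertia, relaxation or step size prevents this. In hyperbolic space, we found the optimal bound on the trial step lengths that guarantees convergence, and a modified step length that restores global convergence. Without inertia, we also determined the radius of convergence of each solvable monotone oblique problem in that space up to an additive constant. The corresponding sharp thresholds in variable curvature are not determined here.
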